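\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cA}{\mathcal A}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\R}{\mathbb R}
\newcommand{\dist}{\operatorname{dist}}

\title{\bf Partial Information Transfer without a Majority of Similar Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Source datasets often agree with a target regression on some coefficients and differ on others. The conditional spike-and-slab posterior CONCERT is known to recover this structure when every coefficient is shared by a fixed majority of the pooled sample. We remove the majority requirement. Let $n_0$, $n_k$ and $N$ be the target, source and total sample sizes, let $n^{(j)}$ observations share the $j$th of the $p$ target coefficients, and put $\nu_j=\max\{n_0,2n^{(j)}-N\}$. For any number $K$ of sources, under a restricted eigenvalue condition, we recover the structure exactly when squared signals are of order $\log(pK)/n^{(j)}$ and squared source--target contrasts are of order $\log(pK)(1/n_k+1/\nu_j)$. Lower bounds show that none of the three terms can be improved in general. The resulting empirical Bayes posterior equals the oracle posterior with high probability. When no dataset is much larger than the average and each design is well conditioned, a polynomial-time algorithm reaches the same thresholds. We also give a guarantee without a majority for CONCERT itself, and prove that it can need squared contrasts larger by a factor of order $K$, whatever its hyperparameters.
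\end{abstract}

\section{Introduction}
\label{sec:intro}
A study with many covariates and few subjects can often be supplemented by data from related populations. Transfer learning asks how much such data can help when the populations differ in unknown ways. In high-dimensional regression, \citet{li2022} and \citet{tian2023} answered this question for sources whose whole coefficient vector is close to that of the target. A source can also be useful for some covariates and misleading for others, and then the sharing has to be learned covariate by covariate.

\citet{zhang2026} introduced CONCERT for this purpose. Suppose that the target has $n_0$ observations and $s^*$ nonzero coefficients out of $p$, that source $k$ has $n_k$ observations, and that $n^{(j)}$ of the $N$ pooled observations share the $j$th target coefficient. Their main result, Theorem 3, states that the posterior identifies the target signals and all nonzero source--target contrasts, and contracts at the squared rate $s^*\log p/N$. It requires squared signals of order $\log p/n^{(j)}$, squared contrasts of order $\log p/n_k$, and the majority condition
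\begin{equation}\label{eq:majority}
\min_j n^{(j)}\ge c_0N\quad\text{for a constant }c_0>1/2 .
\end{equation}

The first challenge is to dispense with (\ref{eq:majority}). It excludes any effect that is specific to the target, unless the target holds most of the data. It also makes all the $n^{(j)}$ comparable, so that the benefit of transfer cannot vary in order across covariates. However, it cannot simply be deleted. If the sources split into two equal groups with different coefficients, only the target sample can tell which group is relevant.

The second challenge is to pay no more for this ambiguity than necessary. The folded-concave method of \citet{he2024} returns the oracle estimator without a majority. With Lasso initialization, it needs $n_0\gtrsim (s^*)^2\log p$, and both squared signals and squared contrasts of the target-only order $\log p/n_0$. The closest result we know is that of \citet{liventz2026}, who obtain selection consistency and a Bernstein--von Mises theorem for conditional spike-and-slab priors, also under censoring. They fix the number $K$ of sources and allow only $o(\log p/\log\log p)$ nonzero parameters. Their squared signals and contrasts must be of order $K\log p/n^{(j)}$ and $K\log p\,(1/n_k+1/n_0)$, even when a majority is present.

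In this paper, we show that the difficulty is governed by the \emph{majority margin}
\[
\nu_j=\max\{n_0,\;2n^{(j)}-N\}.
\]
With unit noise variance and $\ell=\log\{p(K+1)\}$, exact recovery is possible once the nonzero signals and contrasts satisfy
\begin{equation}\label{eq:threshold}
(\beta_j^{(0)})^2\gtrsim\frac{\ell}{n^{(j)}},\qquad
(\beta_j^{(k)}-\beta_j^{(0)})^2\gtrsim\ell\Big(\frac1{n_k}+\frac1{\nu_j}\Big).
\end{equation}
Under (\ref{eq:majority}), with $K$ at most polynomial in $p$, these are the thresholds of \citet{zhang2026}. Relative to \citet{liventz2026}, they remove both factors $K$ and replace $n_0$ by $\nu_j$.

Several other lines of work are related. \citet{huang2023} and \citet{lili2026} give minimax estimation rates for multitask regression with sparse differences between tasks; their rates include a price for those differences. \citet{guo2023} use a majority rule for inference from several sites. \citet{chakraborty2026} show that, without separation, ambiguity between two sources can prevent adaptation to the oracle rate.

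We make four contributions. Firstly, we prove exact recovery under (\ref{eq:threshold}) for any $K$ and any sample sizes, with no upper bound on the signals (Theorem~\ref{thm:selection}). Under (\ref{eq:majority}) the squared contraction rate improves to $(s^*+\ell)/N$, and in an exactly sparse model it is the sum of $1/n^{(j)}$ over the signals (Theorem~\ref{thm:estimation}). Secondly, we give a lower bound for each term of (\ref{eq:threshold}) (Theorem~\ref{thm:lower}). Thirdly, we reach (\ref{eq:threshold}) in polynomial time for correlated designs, with sparsity up to order $\min_kn_k/\ell$, provided no dataset is much larger than the average (Theorem~\ref{thm:algorithm}). Lastly, we extend the guarantee for the CONCERT posterior beyond (\ref{eq:majority}), and show that no tuning lets it reach (\ref{eq:threshold}) for large $K$ (Theorems~\ref{thm:concert} and~\ref{thm:failure}).

Section~\ref{sec:meth} describes the selection rule, and Section~\ref{sec:algo} gives the polynomial-time algorithm. Section~\ref{sec:theory} states the results, and Section~\ref{sec:conc} concludes. All proofs are in the Supplementary Material at the end.

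\section{Methodology}
\label{sec:meth}
Let $\cK=\{0,\ldots,K\}$ index the target ($k=0$) and the sources, where $K\ge1$ and $p\ge2$. We observe
\[
y^{(k)}=X^{(k)}\beta^{(k)*}+r^{(k)}+\varepsilon^{(k)},\qquad \varepsilon^{(k)}\sim N(0,I_{n_k}),\quad k\in\cK,
\]
with fixed designs and independent noise. As in the theory of \citet{zhang2026}, the noise variance is common and known, and we scale it to one. The fixed remainder $r^{(k)}$ collects effects that are too small to be selected. The contrasts are $\delta^{(k)}=\beta^{(k)}-\beta^{(0)}$.

Let $\theta$ be the $p\times(K+1)$ matrix with columns $\theta^{(k)}=\beta^{(k)}$ and rows $\theta_j$. We write $y$, $r$, $\varepsilon$ and $\bX\theta$ for the vectors stacked over datasets. For a row $v\in\R^{\cK}$ and $A\subseteq\cK$, put
\[
n_A=\sum_{k\in A}n_k,\qquad \bar v_A=\frac1{n_A}\sum_{k\in A}n_kv_k,\qquad \|v\|_n^2=\sum_{k\in\cK}n_kv_k^2 .
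\]
Thus $N=n_{\cK}$ and $\sqrt{n_A}\,|\bar v_A|\le\|v\|_n$. For matrices, $\|\theta\|_n^2=\sum_j\|\theta_j\|_n^2$. Distances between points or sets refer to $\|\cdot\|_n$.

\subsection{Similarity Patterns and the Majority Margin}
A \emph{pattern} is a pair $m=(z,H)$ with $z\in\{0,1\}$ and $0\in H\subseteq\cK$. The pattern of a row $b$ has $z=1\{b_0\ne0\}$ and transferable set $H=\{k:b_k=b_0\}$. Let $V_m$ be the space of rows that are constant on $H$, the constant being zero if $z=0$.

A \emph{model} is a list $M=(m_1,\ldots,m_p)$ of patterns, and $V_M=\prod_jV_{m_j}$. Equivalently, it consists of the signal set $S=\{j:z_j=1\}$ and the non-transferable sets $T_k=\{j:k\notin H_j\}$. Stars denote the model of $\theta^*$. We work with a known family $\cM$ of candidate models. The main example is $\cM(L_s,L_t)$, defined by $|S|\le L_s$ and $\max_k|T_k|\le L_t$, where $1\le L_s,L_t\le p$.

Under the CONCERT prior, the entries of $\beta^{(0)},\delta^{(1)},\ldots,\delta^{(K)}$ are independent. Each $\beta_j^{(0)}$ is drawn from $N(0,\eta^2)$ with probability $q_0$, each $\delta_j^{(k)}$ is drawn from $N(0,\tau_k^2)$ with probability $q_k$, and they are zero otherwise. We write $\Pi(\cdot\mid y)$ for its posterior, restricted to $\cM$.

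The margin of a transferable set is $\nu(H)=\max\{n_0,2n_H-N\}\le n_H$. It is the overlap that $H$ must have with any heavier competitor:
\begin{equation}\label{eq:overlap}
n_{H\cap H'}\ge\max\{n_0,\;n_H+n_{H'}-N\}\ge\nu(H)\quad\text{if }0\in H\cap H'\text{ and }n_{H'}\ge n_H .
\end{equation}
We put $n^{(j)}=n_{H_j^*}$ and $\nu_j=\nu(H_j^*)$.

\subsection{Similarity Selection for One Covariate}
\label{sec:row}
Let $\cA(H)$ consist of the singletons of $H$ and the nested sets $\{k\in H:n_k\le n_i\}$, $i\in H$. In particular $H\in\cA(H)$. Given $\lambda>0$, the \emph{fit region} $\cF_m$ of $m=(z,H)$ is the set of rows $v$ for which some center $c\in\R$ satisfies
\begin{align}
&|\bar v_A-c|\le2\lambda n_A^{-1/2}\quad\text{for all }A\in\cA(H),\tag{F1}\\
&|v_k-c|\ge7\lambda\{n_k^{-1/2}+\nu(H)^{-1/2}\}\quad\text{for all }k\notin H,\tag{F2}\\
&c=0\ \text{ if }z=0,\qquad |c|\ge5\lambda n_H^{-1/2}\ \text{ if }z=1.\tag{F3}
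\end{align}
The use of nested averages is in the spirit of \citet{lepski1991}. Lemma~\ref{lem:fit} shows that the fit regions are disjoint.

The region containing a given $v$, if there is one, can be found in time polynomial in $K$. Indeed, $H$ must equal $\{k:\sqrt{n_k}|v_k-c|\le2\lambda\}$, which takes at most $4K+5$ values as $c$ varies. For each value, (F1)--(F3) are constraints on the single number $c$.

\subsection{Pairwise Comparison of Models}
In high dimensions we have no unbiased estimate of all rows at once. For two candidate models, however, least squares on their sum is unbiased up to the remainder whenever one of them is true. Let $\tilde\theta_{M,M'}$ be the minimum-norm minimizer of $\|y-\bX\theta\|_2$ over $V_M+V_{M'}$, and let $\cF_M=\prod_j\cF_{m_j}$. We say that $M$ \emph{beats} $M'$ if
\[
\dist(\tilde\theta_{M,M'},\cF_M)<\dist(\tilde\theta_{M,M'},\cF_{M'}).
\]
Let $\hat M$ be the model that beats every other member of $\cM$, or an arbitrary member if there is no such model. Selection by pairwise tests goes back to \citet{lecam1973} and \citet{birge2006}.

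For inference, we fix the indicators of the conditional spike-and-slab prior at $\hat M$ and use flat slabs. This gives the empirical Bayes posterior $\hat\Pi$, the Gaussian law on $V_{\hat M}$ with density proportional to $\exp(-\|y-\bX\theta\|_2^2/2)$.

\begin{remark}
The comparison does not count parameters. Under CONCERT, a coefficient on which the target differs from all sources needs $K$ nonzero contrasts, each with its own prior penalty. If the sources agree among themselves, the target sample alone must overcome all $K$ penalties. This is the source of the loss in Theorem~\ref{thm:failure}.
\end{remark}

\section{Polynomial-Time Implementation}
\label{sec:algo}
Computing $\hat M$ requires a search over $\cM$. We now replace it by a sequence of convex programs, assuming that $n_k\le\rho N/(K+1)$ for all $k$. The algorithm uses $\lambda$, a threshold $\zeta$ and a number $L$, together with
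\[
\alpha=\frac1{128\rho},\quad \omega_i=\alpha\Big(1+\frac i{K+1}\Big),\quad \bar s=L_s+L_t+\Big\lceil\frac{L_t}\alpha\Big\rceil,\quad J(\theta)=\frac1L\sum_{k\in\cK}n_k\|\theta^{(k)}\|_1^2 .
\]
It maintains $K+1$ estimates $\theta_{[0]},\ldots,\theta_{[K]}$, all initially zero. One round consists of three steps.
\begin{enumerate}
\item Let $v$ be the average of the $\theta_{[i]}$. For each $j$, let $c_j$ be an entry of $v_j$ that is a median for the weights $n_k$, and set
\[
A_j=\{k:\sqrt{n_k}\,|v_{jk}-c_j|>\zeta\},\qquad \hat z_j=1\{\sqrt N\,|\bar v_{j,A_j^{\mathrm c}}|>\zeta\}.
\]
\item For each $i$, let $F_i=\{j:0\in A_j\text{ or }n_{A_j}>\omega_iN\}$. Minimize over $\theta$ and $(\mu_j)_{j\notin F_i}$ the function
\begin{equation}\label{eq:program}
\frac12\|y-\bX\theta\|_2^2+2J(\theta-\theta_{[i]})+\sum_{j\notin F_i}P_j(\theta_j,\mu_j),
\end{equation}
where
\[
P_j(\theta_j,\mu_j)=6\lambda\sum_{k\notin A_j}\sqrt{n_k}\,|\theta_{jk}-\mu_j|+(1-\hat z_j)\lambda\sqrt N\,|\mu_j| .
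\]
\item In each column of the minimizer, keep the $\bar s$ entries of largest magnitude and set the others to zero. The result is the new $\theta_{[i]}$.
\end{enumerate}
After the last round, we average the $\theta_{[i]}$ and report the pattern whose fit region contains each row. With auxiliary variables for the absolute values, (\ref{eq:program}) is a convex quadratic program in $O(pK)$ variables.

Removing penalties from entries that look large follows multi-stage convex relaxation \citep{tzhang2013,fan2014}. The center-plus-deviation penalty is of the type studied by \citet{ollier2017}, and coordinatewise weighted medians are used by \citet{huang2023}. Two further devices handle the absence of a majority. Contested rows, those in $F_i$, are not pooled at all during the iterations, so errors in a few sources cannot be passed to the target through them. Averaging over the cutoffs $\omega_i$ prevents one misclassified source from freeing a whole row in all the estimates.

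\section{Theoretical Results}
\label{sec:theory}
Section~\ref{sec:main} contains the main result, and Section~\ref{sec:lower} the lower bounds. Sections~\ref{sec:algotheory} and~\ref{sec:concert} treat the algorithm and the CONCERT posterior. Throughout, $\ell=\log\{p(K+1)\}$ and $\lambda=C_\lambda\sqrt\ell$, where $C_\lambda\ge1$ is a sufficiently large constant depending only on $C_1$ and $\kappa$ below.

\subsection{Selection and Posterior Contraction}
\label{sec:main}
\begin{assumption}[\textbf{True model}]\label{as:model}
$M^*\in\cM$ and $\|r\|_2^2\le C_1\ell$.
\end{assumption}
The bound on $r$ plays the role of Assumption 1(ii)--(iii) of \citet{zhang2026}, which allows small coefficients and small contrasts. We use neither their upper bound on the signal strength nor (\ref{eq:majority}).

\begin{assumption}[\textbf{Design matrix}]\label{as:design}
(i) For some $\kappa\in(0,1]$, we have $\|\bX\theta\|_2^2\ge\kappa\|\theta\|_n^2$ for all $M\in\cM$ and $\theta\in V_M+V_{M^*}$.
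(ii) The columns satisfy $\|X_j^{(k)}\|_2^2\le n_k$.
\end{assumption}
Part (i) is a restricted eigenvalue condition. It takes the place of the eigenvalue, sparse projection and weak correlation conditions of \citet{zhang2026}, although we do not claim that those formally imply it. It allows every single dataset to have fewer observations than there are signals.

\begin{proposition}\label{prop:design}
Let the rows of the designs be independent, those of $X^{(k)}$ being $N(0,\Sigma_k)$ with the eigenvalues of $\Sigma_k$ in $[\phi,1/2]$. There are $C,\kappa>0$ depending only on $\phi$ such that, if $N\ge CL_s\ell$ and $\min_kn_k\ge CL_t\ell$, then Assumption~\ref{as:design} holds for $\cM(L_s,L_t)$ with probability at least $1-e^{-\ell}$. For the subfamily of models satisfying (\ref{eq:majority}), part (i) needs no condition on $n_0$, and the constants depend also on $c_0$.
\end{proposition}

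\begin{assumption}[\textbf{Separation}]\label{as:sep}
For all $j\in S^*$, we have $|\beta_j^{(0)*}|\ge\gamma/\sqrt{n^{(j)}}$. For all $k\ge1$ and $j\in T_k^*$, we have $|\delta_j^{(k)*}|\ge\gamma(n_k^{-1/2}+\nu_j^{-1/2})$.
\end{assumption}
Nothing is assumed about the differences between two non-transferable coefficients, or about their distance from zero.

\begin{theorem}[\textbf{Model selection}]\label{thm:selection}
Under Assumptions~\ref{as:model}, \ref{as:design}(i) and~\ref{as:sep} with $\gamma\ge9\lambda$,
\[
\mathbb P(\hat M=M^*)\ge1-e^{-\ell}.
\]
On this event, $\hat\Pi$ equals the oracle posterior, which uses flat slabs and the true $(S^*,T^*)$.
\end{theorem}

Under (\ref{eq:majority}) we have $\nu_j\ge(2c_0-1)n_k$, and Assumption~\ref{as:sep} reduces to the separation used by \citet{zhang2026}, with $\ell$ for $\log p$. The same reduction holds whenever $\nu_j\gtrsim\max_kn_k$. For sources of equal size, a majority of a single source is therefore enough, however large $K$ is. Without any majority, a contrast only has to be large enough to be seen by comparing that source with the target. Different covariates may be in different regimes, and the rule does not need to know which.

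\begin{theorem}[\textbf{Estimation}]\label{thm:estimation}
Let the assumptions of Theorem~\ref{thm:selection} hold, let $S^*\ne\emptyset$ and let $u\ge1$. With probability at least $1-e^{-u}-e^{-\ell}$,
\begin{equation}\label{eq:rate}
\hat\Pi\bigg(\|\beta^{(0)}-\beta^{(0)*}\|_2^2>\frac C\kappa\bigg\{\sum_{j\in S^*}\frac1{n^{(j)}}+\frac{u+\|r\|_2^2}{\min_{j\in S^*}n^{(j)}}\bigg\}\bigg)\le e^{-u},
\end{equation}
where $C$ is a numerical constant. If $r=0$, the central credible interval for $\beta_j^{(0)}$, $j\in S^*$, has coverage within $e^{-\ell}$ of its nominal level. On $\{\hat M=M^*\}$, the posterior variance of this coefficient is at most $1/(\kappa n^{(j)})$.
\end{theorem}

Under (\ref{eq:majority}), taking $u=\ell$ gives the $\ell_2$ rate $\{(s^*+\ell)/N\}^{1/2}$ and hence the $\ell_1$ rate $\{s^*(s^*+\ell)/N\}^{1/2}$. The corresponding rates of \citet{zhang2026} are $(s^*\log p/N)^{1/2}$ and $s^*(\log p/N)^{1/2}$. Credible intervals with length of order $(n^{(j)})^{-1/2}$ were obtained by \citet{liventz2026} under the conditions described in Section~\ref{sec:intro}.

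\subsection{Lower Bounds}
\label{sec:lower}
The next result holds for every design with normalized columns.

\begin{theorem}[\textbf{Necessity of the separation}]\label{thm:lower}
Let $r=0$, let Assumption~\ref{as:design}(ii) hold, and suppose $d=\min(L_s,L_t)\ge16$. Put $\gamma_0=\{(\log d)/2\}^{1/2}$, and fix $H\ni0$ and any $G\ge\gamma_0$. For each description below, there are $d$ parameters that meet it and have models in $\cM(L_s,L_t)$, such that every estimator of $M^*$ errs with probability at least $1/2$ at one of them.
\begin{enumerate}
\item[(a)] Signals have transferable set $H$ and size $\gamma_0/\sqrt{n_H}$. Nonzero contrasts have size at least $G$.
\item[(b)] For a given $k\notin H$, one contrast of source $k$, in a row with transferable set $H$, has size $\gamma_0/\sqrt{n_k}$. Signals and all other nonzero contrasts have size at least $G$.
\item[(c)] For a given $H'\ni0$ with $H'\ne H$, each nonzero row has transferable set $H$ or $H'$. Signals have size at least $G$, and nonzero contrasts have size at least $\gamma_0/\sqrt{n_{H\cap H'}}$.
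\end{enumerate}
Moreover, for any known $M^*$ and any $\gamma>0$, the minimax value of $\mathbb E\|\hat\beta^{(0)}-\beta^{(0)*}\|_2^2$ under Assumption~\ref{as:sep} is at least $\sum_{j\in S^*}1/n^{(j)}$.
\end{theorem}

If $d$ is at least a fixed power of $pK$, then $\gamma_0\asymp\sqrt\ell$. Parts (a) and (b) then match the terms $1/n^{(j)}$ and $1/n_k$ in (\ref{eq:threshold}), and part (c) matches the margin term in two situations. If $\nu(H)=n_0$, take $H'=\{0\}\cup H^{\mathrm c}$. If $H$ has a competitor with $n_{H'}=n_H$ and $H\cup H'=\cK$, then $n_{H\cap H'}=\nu(H)=\nu(H')$. For example, three sources of sizes $n,n,n'$ give the margin $n_0+n'$ for any $n'$. For sources of equal size $n$, either $\nu_j=n_0$ or $\nu_j\ge n$, so all levels of sharing are covered. The ambiguity behind (c) is similar to the two-source construction of \citet{chakraborty2026}.

\subsection{Guarantees for the Polynomial-Time Algorithm}
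\label{sec:algotheory}
\begin{assumption}[\textbf{Balance and curvature}]\label{as:curv}
For all $k\in\cK$ we have $n_k\le\rho N/(K+1)$, and for all $u\in\R^p$,
\[
\kappa\|u\|_2^2-\|u\|_1^2/L\le\|X^{(k)}u\|_2^2/n_k\le\kappa^{-1}\|u\|_2^2+\|u\|_1^2/L .
\]
\end{assumption}
The balance condition puts no lower bound on the share of any dataset, and it always holds with $\rho=K+1$. For the designs of Proposition~\ref{prop:design}, the displayed inequalities hold with $\kappa=\phi/2$ and high probability once $\min_kn_k\gtrsim L\ell$ \citep[Lemmas 13 and 15]{loh2012}. No incoherence or irrepresentable condition is imposed.

\begin{theorem}[\textbf{Model selection in polynomial time}]\label{thm:algorithm}
There is a constant $C_2$, depending only on $\kappa$ and $\rho$, with the following property. Let Assumptions~\ref{as:model}, \ref{as:design}(ii), \ref{as:sep} and~\ref{as:curv} hold with $\cM=\cM(L_s,L_t)$ and
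\[
L\ge C_2(L_s+L_t),\qquad \zeta=C_2\lambda,\qquad\gamma\ge12\sqrt\rho\,\zeta .
\]
With probability at least $1-e^{-\ell}$, the algorithm of Section~\ref{sec:algo} returns $M^*$ when run for at least $\log_2\{1+2(K+2)\|y\|_2^2/\kappa\}$ rounds. The conclusions of Theorem~\ref{thm:estimation} hold for its output, with $\kappa/2$ in place of $\kappa$.
\end{theorem}

Compared with the Lasso-initialized guarantee of \citet{he2024}, the required sample size is linear rather than quadratic in the sparsity. The separation is that of (\ref{eq:threshold}) rather than the target-only one.

\subsection{The CONCERT Posterior}
\label{sec:concert}
We finally return to the fully Bayesian posterior. For a row with $H_j^*\ne\cK$, let $h_j=\min_{k\notin H_j^*}|\delta_j^{(k)*}|$.

\begin{theorem}[\textbf{CONCERT without a majority}]\label{thm:concert}
Fix $\epsilon\in(0,1)$. Let Assumptions~\ref{as:model}--\ref{as:sep} hold, and let $N$ and $\max_{j,k}|\theta_{jk}^*|$ be at most $e^{C_1\ell}$. Suppose that every row with $H_j^*\ne\cK$ satisfies
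\begin{equation}\label{eq:vote}
\frac{n_0h_j^2}{\gamma^2}+\sum_{k\in H_j^*\setminus\{0\}}\min\Big\{\frac{n_kh_j^2}{\gamma^2},1\Big\}\ge(1+\epsilon)\,|\cK\setminus H_j^*| .
\end{equation}
Take $q_0=\cdots=q_K=1/p$, $\eta=e^{a\ell}$ and $\tau_k=e^{a'\ell}$, where $a'=(1+4/\epsilon)a$ and $a$ is a sufficiently large constant depending on $C_1$ and $\kappa$. If $\gamma^2\ge128a'\ell/\kappa$, then with probability at least $1-e^{-\ell}$,
\[
\Pi(S^*,T^*\mid y)\ge1-e^{-\ell}.
\]
Moreover, (\ref{eq:rate}) holds for $\Pi(\cdot\mid y)$, with $e^{-u}+e^{-\ell}$ on its right side.
\end{theorem}

For sources of equal size, (\ref{eq:majority}) and Assumption~\ref{as:sep} imply (\ref{eq:vote}) whenever $1+\epsilon\le c_0/(1-c_0)$. With no majority at all, (\ref{eq:vote}) holds once $h_j^2\ge2\gamma^2K/n_0$. The signal threshold carries no factor $K$ in either case. The factor $K$ in the contrast threshold cannot be removed.

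\begin{theorem}[\textbf{A factor $K$ is unavoidable for CONCERT}]\label{thm:failure}
Let $r=0$, $\cM\supseteq\cM(1,1)$ and $X^{(k)\top}X^{(k)}=n_kI_p$ for all $k$. Take any hyperparameters $q_k\in(0,1)$ and $\eta,\tau_k>0$ such that, when $\theta^*=0$, the event $\{\Pi(M^*\mid y)\ge1/2\}$ has positive probability. If the only nonzero entry of $\theta^*$ is $\beta_1^{(0)*}=h$, and $n_0h^2\le\frac12(K+1)\log p$, then
\[
\mathbb E\,\Pi(M^*\mid y)\le(N/n_0)^{1/4}(4/p)^{(K+1)/4}.
\]
\end{theorem}

When all $n_k\ge n_0$, Theorem~\ref{thm:selection} recovers this model as soon as $n_0h^2\gtrsim\log(pK)$. Reaching (\ref{eq:threshold}) for large $K$ therefore requires a change of procedure.

\section{Conclusion}
\label{sec:conc}
Partial information transfer does not need a majority of similar sources. The cost of losing the majority is the term $\ell/\nu_j$ in the contrast threshold. Once that threshold is met, each target coefficient is selected and estimated as if its transferable sources were known.

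Several questions remain. Our thresholds are optimal only up to constants, and we have not studied tuning or numerical performance. The polynomial-time guarantee needs curvature in each dataset and its constants depend on $\rho$, whereas Theorem~\ref{thm:selection} has neither restriction. We have treated the Gaussian linear model with known variance. Logistic regression and the variational posterior of CONCERT are not covered.

\appendix
\section{Supplementary Material: Proofs}

\subsection{Two Lemmas}
Let $\cB_j$ be the set of rows $\xi$ such that $\sqrt{n_k}|\xi_k|\le\lambda$ for all $k\in\cK$ and $\sqrt{n_A}|\bar\xi_A|\le\lambda$ for all $A\in\cA(H_j^*)$. The product $\cB=\prod_j\cB_j$ is convex.

\begin{lemma}\label{lem:fit}
The regions $\cF_m$ are pairwise disjoint. Under Assumption~\ref{as:sep} with $\gamma\ge9\lambda$, every row within distance $\lambda$ of $\theta_j^*+\cB_j$ lies in $\cF_{m_j^*}$.
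\end{lemma}
\begin{proof}
Let $v\in\cF_{(z,H)}\cap\cF_{(z',H')}$ with centers $c,c'$, and put $D=|c-c'|$. If $H=H'$, then (F1) gives $D\le4\lambda/\sqrt{n_H}$, and (F3) forces $z=z'$.

Suppose $H\ne H'$ and, by symmetry, $n_H\le n_{H'}$. Then $H'\setminus H\ne\emptyset$. By (F1) and (F2), $D\sqrt{n_k}\le4\lambda$ for $k\in H\cap H'$, and $D\sqrt{n_k}\ge5\lambda$ for $k\in H\triangle H'$. So every dataset in $H\cap H'$ is strictly smaller than every dataset in $H\triangle H'$, which means that $H\cap H'\in\cA(H)\cap\cA(H')$. Now (F1) and (\ref{eq:overlap}) give $D\le4\lambda/\sqrt{\nu(H)}$. But any $k\in H'\setminus H$ gives $D\ge|v_k-c|-|v_k-c'|\ge7\lambda/\sqrt{\nu(H)}$, a contradiction.

For the second claim, take $c=\theta_{j0}^*$. Each entry or average that appears in (F1) and (F2) differs from its value at $\theta_j^*$ by at most $2\lambda/\sqrt{n_A}$, where $A$ is the set averaged over. Since $\gamma\ge9\lambda$, conditions (F1)--(F3) follow.
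\end{proof}

\begin{lemma}\label{lem:noise}
Let Assumption~\ref{as:model} hold. Let $V\ni\theta^*$ be a fixed subspace on which $\|\bX\theta\|_2^2\ge(\kappa/2)\|\theta\|_n^2$, and let $\theta^*+\xi$ be the least squares estimator over $V$. Then $\mathbb P(\xi\notin\cB)\le e^{-3\ell}$, and $\mathbb P\{\dist(\xi,\cB)\ge u\}\le e^{-\kappa u^2/4}$ for all $u>0$.
\end{lemma}
\begin{proof}
We have $\xi=\Lambda(r+\varepsilon)$ for a linear map $\Lambda$ such that $\bX\Lambda$ is an orthogonal projection. Hence $\|\Lambda x\|_n^2\le2\|x\|_2^2/\kappa$. The set $\cB$ is defined by at most $2e^\ell$ functionals $\sqrt{n_A}\,\bar\xi_{j,A}$. Each is Gaussian, with squared mean at most $2C_1\ell/\kappa$ and variance at most $2/\kappa$. A union bound proves the first claim for large $C_\lambda$. Consequently $\dist(\xi,\cB)$ has median zero. It is a $\sqrt{2/\kappa}$-Lipschitz function of $\varepsilon$, so Gaussian concentration proves the second claim.
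\end{proof}

\subsection{Proofs of Theorems~\ref{thm:selection} and~\ref{thm:estimation}}
\begin{proof}[Proof of Theorem~\ref{thm:selection}]
Put $R_j(m)=\dist(\theta_j^*+\cB_j,\cF_m)$ and $R(M)=\dist(\theta^*+\cB,\cF_M)$, so that $R(M)^2=\sum_jR_j(m_j)^2$. By Lemma~\ref{lem:fit}, $\theta^*+\cB\subseteq\cF_{M^*}$, and $R_j(m)\ge\lambda$ for $m\ne m_j^*$.

Fix $M\ne M^*$ and write $\tilde\theta_{M^*,M}=\theta^*+\xi$. This point is within $\dist(\xi,\cB)$ of $\cF_{M^*}$ and at least $R(M)-\dist(\xi,\cB)$ from $\cF_M$. Thus $M^*$ beats $M$ if $\dist(\xi,\cB)<R(M)/2$. Lemma~\ref{lem:noise} gives
\[
\mathbb P(\hat M\ne M^*)\le\sum_{M\ne M^*}e^{-\kappa R(M)^2/16}\le\prod_{j=1}^p(1+\pi_j)-1,\qquad \pi_j=\sum_{m\ne m_j^*}e^{-\kappa R_j(m)^2/16}.
\]

There are $2^{K+1}$ patterns, but few are close to the truth. Let $b=\theta_j^*$, and suppose that $m=(z,H)$ has $R_j(m)^2<(i+1)\lambda^2$ for an integer $i\ge1$. Choose $v\in\cF_m$, with center $c$, and $\xi\in\cB_j$ such that $\|v-b-\xi\|_n^2<(i+1)\lambda^2$. All but at most $i$ indices $k$ then satisfy $\sqrt{n_k}|v_k-b_k|\le2\lambda$. For these indices, $\sqrt{n_k}|b_k-c|$ is at most $4\lambda$ if $k\in H$, and at least $5\lambda$ otherwise.

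Hence $H$ differs in at most $i$ indices from $\{k:\sqrt{n_k}|b_k-c|\le4\lambda\}$. This set takes at most $4K+5$ values as $c$ varies, so there are at most $2(4K+5)(K+2)^i$ such patterns. For large $C_\lambda$,
\[
\pi_j\le2(4K+5)\sum_{i\ge1}\{(K+2)e^{-\kappa\lambda^2/16}\}^i\le e^{-3\ell}.
\]
Finally, $(1+e^{-3\ell})^p-1\le e^{-\ell}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:estimation}]
By Theorem~\ref{thm:selection}, it suffices to study the oracle posterior. A draw from it is $\theta^*+\Lambda(r+\varepsilon+\varepsilon')$, where $\Lambda$ is the least squares map for $V_{M^*}$ and $\varepsilon'$ is an independent copy of $\varepsilon$. Let $\Lambda_0x$ be the target column of $\Lambda x$, restricted to $S^*$. Since row $j$ of $\Lambda x$ is constant on $H_j^*$,
\[
\sum_{j\in S^*}n^{(j)}(\Lambda_0x)_j^2\le\|\Lambda x\|_n^2\le\|x\|_2^2/\kappa .
\]
Therefore $\Gamma=\Lambda_0\Lambda_0^\top\preceq\kappa^{-1}\operatorname{diag}(1/n^{(j)})$. We have $\|\Lambda_0r\|_2^2\le\|\Gamma\|\,\|r\|_2^2$. Each of $\|\Lambda_0\varepsilon\|_2$ and $\|\Lambda_0\varepsilon'\|_2$ exceeds $(\operatorname{tr}\Gamma)^{1/2}+(2u\|\Gamma\|)^{1/2}$ with probability at most $e^{-u}$. This proves (\ref{eq:rate}).

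If $r=0$, the error of the oracle posterior mean and the centered oracle posterior both have law $N(0,\Gamma)$. The oracle intervals thus have exact coverage, which gives the remaining claims.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $b,b'$ be rows with different patterns and $\|b-b'\|_n=\gamma_0$. Consider the matrix whose first $d$ rows equal $b$ and whose other rows vanish. Form $d$ alternatives by replacing one of these rows by $b'$. Their models are distinct and belong to $\cM(L_s,L_t)$. By Assumption~\ref{as:design}(ii), each has Kullback--Leibler divergence at most $\gamma_0^2/2=(\log d)/4$ from the original matrix. By Fano's inequality, the largest error probability is at least $1-\{(\log d)/4+\log2\}/\log d\ge1/2$.

Writing $1_A$ for the indicator row of $A$, we use the following pairs:
\begin{align*}
\text{(a)}\quad&b=-G1_{H^{\mathrm c}},&&b'=b+h1_H,&&h=\gamma_0/\sqrt{n_H};\\
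\text{(b)}\quad&b=G1_{H\cup\{k\}},&&b'=b+h1_{\{k\}},&&h=\gamma_0/\sqrt{n_k};\\
\text{(c)}\quad&b=G1_H+(G+h)1_{H'\setminus H},&&b'=b+h1_{H\cap H'},&&h=\gamma_0/\sqrt{n_{H\cap H'}}.
\end{align*}
In (c), $b$ has transferable set $H$ and $b'$ has transferable set $H'$. The stated sizes follow from $h\le\gamma_0\le G$.

For the last claim, set all non-transferable coefficients to $-2\gamma$ and let $\beta^{(0)}_{S^*}$ range over $[\gamma,\infty)^{S^*}$. Assumption~\ref{as:sep} holds throughout. This is a Gaussian linear model whose information matrix $I$ has $I_{jj}\le n^{(j)}$. The parameter set contains arbitrarily large balls, so the minimax risk is $\operatorname{tr}I^{-1}\ge\sum_j1/I_{jj}$, or infinite if $I$ is singular.\qed

\subsection{Proof of Theorem~\ref{thm:algorithm}}
Here $C$ denotes constants depending only on $\kappa$ and $\rho$, and not on $C_2$. We take $C_2$ large enough that $\zeta\ge10\sqrt\rho\,\lambda$ and $\bar s/L\le\kappa/2$. We prove a contraction in a norm that gives the target extra weight. For a row $w$, let
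\[
\|w\|_*^2=\|w\|_n^2+(K+1)n_0w_0^2,
\]
and for a matrix, sum this over the rows.

\paragraph{Step 0: reference estimators.}
Put $A_j^*=\cK\setminus H_j^*$ and $F_i^*=\{j:n_{A_j^*}>\omega_iN\}$. Since $\sum_jn_{A_j^*}\le NL_t$, we have $|F_i^*|\le L_t/\alpha$. Let $W_i\ni\theta^*$ be the space of matrices with $\theta_j\in V_{m_j^*}$ for all $j\notin F_i^*$. Its members have $\bar s$-sparse columns, so $\|\bX\theta\|_2^2\ge(\kappa/2)\|\theta\|_n^2$ on $W_i$.

Let $\theta^\circ_{[i]}$ be the least squares estimator over $W_i$. Suppressing $i$, let $g_{jk}$ be the inner product of $X_j^{(k)}$ with its residual in dataset $k$. The normal equations give
\begin{equation}\label{eq:normal}
g_{jk}=0\ \text{ if }j\in F_i^*\text{ or }k\in A_j^*,\qquad \sum_kg_{jk}=0\ \text{ if }z_j^*=1 .
\end{equation}
The variables $g_{jk}/\sqrt{n_k}$ and $\sum_kg_{jk}/\sqrt N$ are Gaussian, with variance at most one and mean at most $\|r\|_2$ in size. By Lemma~\ref{lem:noise} and a union bound, with probability at least $1-e^{-\ell}$,
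\begin{equation}\label{eq:event}
\theta^\circ_{[i]}\in\theta^*+\cB,\qquad |g_{jk}|\le\lambda\sqrt{n_k},\qquad\Big|\sum_kg_{jk}\Big|\le\lambda\sqrt N\qquad\text{for all }i,j,k.
\end{equation}

The rest of the proof is deterministic on this event. Consider one round, and let
\[
E=\frac1{K+1}\sum_i\|\theta_{[i]}-\theta^\circ_{[i]}\|_*^2
\]
be the error at its start. By convexity, $v=\theta^*+\xi+w$ with $\xi\in\cB$ and $\|w\|_*^2\le E$. We count wrong decisions by
\[
a_j=|A_j\triangle A_j^*|+|\hat z_j-z_j^*|,\qquad D_i=(K+1)|F_i\triangle F_i^*|+\sum_{j\notin F_i\cup F_i^*}a_j .
\]

\paragraph{Step 1: few decisions are wrong.}
We claim that
\begin{equation}\label{eq:mistakes}
\frac1{K+1}\sum_iD_i\le CE/\zeta^2 .
\end{equation}
Let $f_j=|\{i:j\in F_i\triangle F_i^*\}|$. A row with $n_{A_j^*}>N/3$ lies in every $F_i^*$. It is therefore enough to show, for each $j$, that
\[
f_j+a_j1\{n_{A_j^*}\le N/3\}\le C\|w_j\|_*^2/\zeta^2 .
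\]
Fix $j$, drop it from the notation, and write $b=\theta_j^*$ and $H=H_j^*$.

\emph{Case $n_{A^*}\le N/3$.} Since $c$ is a weighted median, indices in $H$ of total weight at least $N/6$ satisfy $|v_k-b_0|\ge|c-b_0|$. Hence $N(c-b_0)^2/6\le2(K+1)\lambda^2+2\|w\|_n^2$. By the balance condition,
\[
\sqrt{n_k}\,|c-b_0|\le\sqrt{12\rho}\,\lambda+\sqrt{12n_k/N}\,\|w\|_n .
\]
If $k\in A\triangle A^*$, then $\sqrt{n_k}|\xi_k+w_k-(c-b_0)|\ge\zeta$, because $\gamma\ge2\zeta$. As $(1+\sqrt{12\rho})\lambda\le\zeta/2$, it follows that
\[
\zeta^2\le8n_kw_k^2+96(n_k/N)\|w\|_n^2 .
\]
Sum this over $k\in A\triangle A^*$. If $0\in A$, also multiply the inequality for $k=0$ by $K+1$. Together these give
\[
|A\triangle A^*|+(K+1)1\{0\in A\}\le C\|w\|_*^2/\zeta^2 .
\]

If $0\in A$, this bounds $f\le K+1$. If $0\notin A$, then $f$ counts the cutoffs $\omega_iN$ that separate $n_A$ from $n_{A^*}$. The cutoffs have spacing $\alpha N/(K+1)$, and $|n_A-n_{A^*}|\le\rho N|A\triangle A^*|/(K+1)$. Thus $f\le(1+\rho/\alpha)|A\triangle A^*|$.

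If $A\ne A^*$, then $a\le2|A\triangle A^*|$. If $A=A^*$ and $\hat z\ne z^*$, then
\[
\zeta\le\sqrt N|\bar v_H-b_0|\le\sqrt{3/2}\,(\lambda+\|w\|_n),
\]
so $a=1\le4\|w\|_n^2/\zeta^2$.

\emph{Case $n_{A^*}>N/3$.} If $f>0$, then $0\notin A$ and $n_A\le2\alpha N\le N/12$. We show that this forces $\|w\|_*^2>(K+1)\zeta^2$, which suffices. Suppose not. For $k\notin A$ we have $\sqrt{n_k}|b_k-c|\le2\zeta+\sqrt{n_k}|w_k|$, and so
\begin{equation}\label{eq:close}
|b_0-c|\le3\zeta/\sqrt{n_0},\qquad\sum_{k\notin A}n_k(b_k-c)^2\le9(K+1)\zeta^2 .
\end{equation}
Put $h=\{(K+1)/N\}^{1/2}$. By (\ref{eq:close}), every $B\subseteq A^{\mathrm c}$ with $n_B\ge N/4$ contains an index $k$ with $|b_k-c|\le6\zeta h$. Apply this to $B=A^*\setminus A$. Assumption~\ref{as:sep}, together with $n_k^{-1/2}\ge h/\sqrt\rho$ and $\gamma\ge12\sqrt\rho\,\zeta$, gives
\[
|b_0-c|\ge\gamma\nu(H)^{-1/2}+6\zeta h .
\]
If $\nu(H)=n_0$, this contradicts (\ref{eq:close}). Otherwise $n_H>N/2$, and the choice $B=H\setminus A$ gives $|b_0-c|\le6\zeta h$, again a contradiction. This proves (\ref{eq:mistakes}).

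\paragraph{Step 2: the centers.}
Fix $i$ and drop it from $F_i$, $F_i^*$, $D_i$ and $\theta^\circ_{[i]}$. Let $(\theta,\mu)$ minimize (\ref{eq:program}), and put $\Delta=\theta-\theta^\circ$ and $e=\theta_{[i]}-\theta^\circ$. Define $u_j=\mu_j-\theta^\circ_{j0}$ for $j\notin F\cup F^*$, and $u_j=0$ otherwise.

Take $j\notin F\cup F^*$, and put $B=\cK\setminus(A_j\cup A_j^*)$ and $U=\sum_{k\in B}\sqrt{n_k}$. Since $n_B\ge N/2$, we have
\[
U\ge\sqrt{N/2},\qquad U\ge\tfrac12\{N(K+1)/\rho\}^{1/2}.
\]
Consequently $\sqrt N/6\le U/4$, and $\sum_{k\in A_j^*}\sqrt{n_k}\le\{2\alpha N(K+1)\}^{1/2}\le U/4$. Optimality of $\mu_j$ gives $P_j(\theta_j,\mu_j)\le P_j(\theta_j,\theta^\circ_{j0})$, and therefore
\[
\sum_{k\in B}\sqrt{n_k}|\Delta_{jk}-u_j|\le\sum_{k\in B}\sqrt{n_k}|\Delta_{jk}|+U|u_j|/2 .
\]
So $U|u_j|\le4\sum_k\sqrt{n_k}|\Delta_{jk}|$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:center}
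Nu_j^2\le64\rho\|\Delta_j\|_n^2,\qquad N\|u\|_1^2/L\le64\rho J(\Delta).
\end{equation}

\paragraph{Step 3: the error over all datasets.}
Compare $(\theta,\mu)$ with $(\theta^\circ,\mu-u)$ in (\ref{eq:program}). This gives
\[
\tfrac12\|\bX\Delta\|_2^2+2J(\Delta-e)\le2J(e)+\sum_jQ_j,
\]
where
\[
Q_j=\sum_kg_{jk}\Delta_{jk}+1\{j\notin F\}\{P_j(\theta_j^\circ,\mu_j-u_j)-P_j(\theta_j,\mu_j)\}.
\]
We bound $Q_j$ using (\ref{eq:normal}) and (\ref{eq:event}). If $j\in F\cap F^*$, then $Q_j=0$. If $j\in F\triangle F^*$, then
\[
Q_j\le6\lambda\sum_k\sqrt{n_k}|\Delta_{jk}|\le6\lambda\sqrt{K+1}\,\|\Delta_j\|_n .
\]
If $j\notin F\cup F^*$, then
\[
\sum_kg_{jk}\Delta_{jk}\le\lambda\sum_{k\notin A_j^*}\sqrt{n_k}|\Delta_{jk}-u_j|+(1-z_j^*)\lambda\sqrt N|u_j| .
\]
The penalty difference cancels the terms with $k\notin A_j\cup A_j^*$. It also cancels the last term when $\hat z_j=z_j^*=0$. By the triangle inequality and (\ref{eq:center}),
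\[
Q_j\le6\lambda\sum_{k\in A_j\triangle A_j^*}\sqrt{n_k}|\Delta_{jk}-u_j|+|\hat z_j-z_j^*|\lambda\sqrt N|u_j|\le C\lambda\sqrt{a_j}\,\|\Delta_j\|_n .
\]

Hence $\sum_jQ_j\le C\lambda\sqrt D\,\|\Delta\|_n$. We also have $\|\bX\Delta\|_2^2\ge\kappa\|\Delta\|_n^2-J(\Delta)$ and $2J(\Delta-e)\ge J(\Delta)-2J(e)$. The columns of $e$ are $2\bar s$-sparse, so $J(e)\le2(\bar s/L)\|e\|_n^2$. Combining these bounds,
\begin{equation}\label{eq:joint}
\|\Delta\|_n^2+J(\Delta)\le C\{(\bar s/L)\|e\|_n^2+\lambda^2D\}.
\end{equation}

\paragraph{Step 4: the error in the target.}
Keep $\mu$ and the source columns fixed, and compare $\theta^{(0)}$ with $\theta^{\circ(0)}+u$. For $j\notin F\cup F^*$, the comparison entry equals $\mu_j$ and carries no penalty. Since $0\notin A_j$, the entry $\theta_{j0}$ carries the penalty $6\lambda\sqrt{n_0}|\Delta_{j0}-u_j|$, which dominates the noise term $g_{j0}(\Delta_{j0}-u_j)$. Rows in $F\cap F^*$ contribute nothing, and rows in $F\triangle F^*$ contribute at most $6\lambda\sqrt{n_0}|\Delta_{j0}|$. Thus
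\begin{multline*}
\frac12\|X^{(0)}\Delta^{(0)}\|_2^2+\frac{2n_0}L\|\Delta^{(0)}-e^{(0)}\|_1^2\\
\le\frac12\|X^{(0)}u\|_2^2+\frac{2n_0}L\|u-e^{(0)}\|_1^2+6\lambda\sqrt{n_0|F\triangle F^*|}\,\|\Delta^{(0)}\|_2 .
\end{multline*}
Using both inequalities of Assumption~\ref{as:curv} and arguing as in Step 3,
\[
n_0\|\Delta^{(0)}\|_2^2\le C\big\{n_0\|u\|_2^2+n_0\|u\|_1^2/L+(\bar s/L)n_0\|e^{(0)}\|_2^2+\lambda^2|F\triangle F^*|\big\}.
\]
Multiply by $K+1$, and use $(K+1)n_0\le\rho N$, (\ref{eq:center}) and (\ref{eq:joint}). We obtain
\begin{equation}\label{eq:star}
\|\Delta\|_*^2\le C\{(\bar s/L)\|e\|_*^2+\lambda^2D\}.
\end{equation}

\paragraph{Step 5: contraction.}
The columns of $\theta^\circ$ are $\bar s$-sparse, so keeping the $\bar s$ largest entries at most doubles the Euclidean error of each column. Average (\ref{eq:star}) over $i$ and use (\ref{eq:mistakes}). The error after the round is at most $C(\bar s/L+\lambda^2/\zeta^2)E$, which is at most $E/2$ for large $C_2$.

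Initially, $E\le(K+2)\max_i\|\theta^\circ_{[i]}\|_n^2\le2(K+2)\|y\|_2^2/\kappa$. After the stated number of rounds, $E\le1\le\lambda^2$. Every row of the average is then within $\lambda$ of $\theta_j^*+\cB_j$, and Lemma~\ref{lem:fit} shows that the output is $M^*$. The proof of Theorem~\ref{thm:estimation} applies with $\kappa/2$, because $V_{M^*}\subseteq W_0$.\qed

\subsection{Proofs of Theorems~\ref{thm:concert} and~\ref{thm:failure}}
\begin{proof}[Proof of Theorem~\ref{thm:concert}]
We bound posterior odds model by model, as in \citet{yang2016}. Identify a model with its set of free coordinates in $\vartheta=(\beta^{(0)},\delta^{(1)},\ldots,\delta^{(K)})$, so that $V_M+V_{M^*}=V_{M\cup M^*}$. Let $Z$ be the design in these coordinates, $\Omega$ the diagonal matrix of slab standard deviations, and $G_M=Z_M^\top Z_M+\Omega_M^{-2}$. Then
\[
\Pi(M\mid y)\propto\frac{(p-1)^{-|M|}}{\det\Omega_M\,(\det G_M)^{1/2}}\exp\Big[-\frac12\min_{\operatorname{supp}\vartheta\subseteq M}\big\{\|y-Z\vartheta\|_2^2+\|\Omega^{-1}\vartheta\|_2^2\big\}\Big].
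\]
Below, $C$ depends only on $C_1$ and $\kappa$.

Since $\|\vartheta\|_2^2\le2N\|\theta\|_n^2$, the matrix $G_{M\cup M^*}$ has smallest eigenvalue at least $\kappa/(2N)$. Its diagonal entries are at most $N+1$. Adding one coordinate to a principal submatrix therefore multiplies the determinant by a factor in $[\kappa/(2N),N+1]$. Hence $|\log\det G_M-\log\det G_{M^*}|\le C\ell|M\triangle M^*|$.

Let $\hat\theta$ be the least squares estimator over $V_{M^*}$, and let $P_M$ be the projection onto $\bX V_M$. By Lemma~\ref{lem:noise}, chi-square tails and a union bound over $M\setminus M^*$, with probability at least $1-e^{-\ell}$ we have $\hat\theta\in\theta^*+\cB$ and
\[
\|(P_{M\cup M^*}-P_{M^*})(r+\varepsilon)\|_2^2\le C\ell|M\setminus M^*|\quad\text{for all }M\in\cM.
\]
For large $a$ we then have $\|\Omega^{-1}\hat\vartheta\|_2\le1$ and $\gamma\ge2\lambda$. The latter implies that the signals and contrasts of $\hat\theta$ are at least half the true ones in size. For $\theta\in V_M$ and $\Delta=\theta-\hat\theta$,
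\[
\tfrac12\|y-\bX\theta\|_2^2-\tfrac12\|y-\bX\hat\theta\|_2^2\ge\tfrac\kappa4\|\Delta\|_n^2-C\ell|M\setminus M^*| .
\]

Consequently,
\[
\log\frac{\Pi(M\mid y)}{\Pi(M^*\mid y)}\le C\ell|M\triangle M^*|-\min_{\theta\in V_M}\sum_j\Phi_j,
\]
where, with $t_+=|H_j^*\setminus H_j|$ and $t_-=|H_j\setminus H_j^*|$,
\[
\Phi_j=\tfrac\kappa4\|\Delta_j\|_n^2+a\ell(z_j-z_j^*)+a'\ell(t_+-t_-).
\]
We claim that $\Phi_j\ge a\ell(|z_j-z_j^*|+t_++t_-)$. Put $x=\Delta_{j0}$. Then $\Delta_{jk}=x$ on $H_j\cap H_j^*$, and $\Delta_{jk}=x-\hat\delta_j^{(k)}$ on $H_j\setminus H_j^*$. There are three cases.
\begin{itemize}
\item Let $t_+=t_-=0$. Only $z_j=0$, $z_j^*=1$ needs attention. There $\frac\kappa4\|\Delta_j\|_n^2\ge\kappa\gamma^2/16\ge2a\ell$.
\item Let $t_++t_-\ge1$, with either $t_-=0$ or $|x|\le h_j/4$. Each $k\in H_j\setminus H_j^*$ contributes at least $\kappa\gamma^2/64\ge2a'\ell$ to the first term of $\Phi_j$. Hence $\Phi_j\ge a'\ell(t_++t_-)-a\ell$, which suffices because $a'\ge3a$.
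\item Let $t_-\ge1$ and $|x|>h_j/4$. Then
\[
\Phi_j-a\ell(1+t_++t_-)\ge(a'-a)\ell\big\{t_++n_{H_j\cap H_j^*}h_j^2/\gamma^2\big\}-(a'+3a)\ell\,t_- .
\]
By (\ref{eq:vote}), the expression in braces is at least $(1+\epsilon)t_-$. The right side is nonnegative because $(1+\epsilon)(a'-a)=a'+3a$.
\end{itemize}
For $a\ge C+3$, the odds of all $M\ne M^*$ thus sum to at most $(1+e^{-3\ell})^{p(K+1)}-1\le e^{-\ell}$.

Given $M^*$, the posterior is Gaussian, with covariance no larger than that of the oracle posterior. Its mean $\check\theta$ minimizes the ridge criterion, so $\|\bX(\check\theta-\hat\theta)\|_2\le\|\Omega^{-1}\hat\vartheta\|_2\le1$. The proof of (\ref{eq:rate}) therefore applies with $\|r\|_2+1$ in place of $\|r\|_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:failure}]
Put
\[
\pi_0=\frac{q_0}{1-q_0}(1+N\eta^2)^{-1/2},\qquad\pi_k=\frac{q_k}{1-q_k}(1+n_k\tau_k^2)^{-1/2}\quad(k\ge1).
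\]
For any data, each of the $p$ models with one signal and no contrast has posterior odds at least $\pi_0$ against the empty model. Each of the $p$ models consisting of one contrast in source $k$ has odds at least $\pi_k$. The hypothesis on the hyperparameters therefore forces $\pi_k\le1/p$ for all $k\in\cK$.

Now let $\theta^*$ be as stated, so that $S^*=T_1^*=\cdots=T_K^*=\{1\}$. Put $w_k=X_1^{(k)\top}y^{(k)}/\sqrt{n_k}$. Under model $M^*$, the marginal law of $w$ is centered Gaussian with covariance
\[
\operatorname{diag}(1,1+n_1\tau_1^2,\ldots,1+n_K\tau_K^2)+\eta^2(\sqrt{n_kn_{k'}})_{k,k'} .
\]
Its determinant is at least $(1+n_0\eta^2)\prod_{k\ge1}(1+n_k\tau_k^2)$, and $1+n_0\eta^2\ge(n_0/N)(1+N\eta^2)$. The odds of $M^*$ against the empty model are thus at most
\[
(N/n_0)^{1/2}p^{-(K+1)}e^{\|w\|_2^2/2}.
\]
Since $\Pi(M^*\mid y)$ is at most one and at most these odds, it is at most their square root. The result follows from $\mathbb Ee^{\|w\|_2^2/4}=2^{(K+1)/2}e^{n_0h^2/2}$.
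\end{proof}

\subsection{Proof of Proposition~\ref{prop:design}}
Part (ii) of Assumption~\ref{as:design} follows from chi-square tails. For part (i), let $\theta\in V_M+V_{M^*}$. Row $j$ is constant on $H_j\cap H_j^*$. Call it exceptional if $n_{H_j\cap H_j^*}<N/2$. There are at most $4L_t$ exceptional rows, because $\sum_j(N-n_{H_j\cap H_j^*})\le2L_tN$.

Set $\mu_j=0$ for exceptional rows and $\mu_j=\theta_{j0}$ otherwise, and write $\theta^{(k)}=\mu+w^{(k)}$. Then $\mu$ is $2L_s$-sparse. The vector $w^{(k)}$ is supported on the set $U_k$ consisting of $T_k\cup T_k^*$ (empty for $k=0$) and the exceptional rows. We have $|U_k|\le6L_t$, and every $j$ in the support of $\mu$ satisfies $\sum_{k:j\notin U_k}n_k\ge N/2$.

Fix such a configuration of supports. Let $Q_k$ project onto the orthogonal complement of the columns of $X^{(k)}$ indexed by $U_k$, and put $q(\mu)=\sum_k\|Q_kX^{(k)}\mu\|_2^2$. For a fixed unit vector $\mu$, $q(\mu)$ is a sum of independent variables $v_k\chi^2_{n_k-|U_k|}$, where the conditional variances satisfy $\phi\|\mu_{U_k^{\mathrm c}}\|_2^2\le v_k\le1$. Hence $\mathbb Eq(\mu)\ge\phi N/4$. By Bernstein's inequality, $|q(\mu)-\mathbb Eq(\mu)|\le\phi N/16$ except with probability $2e^{-cN}$, where $c$ depends only on $\phi$.

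Take a union bound over a $1/4$-net of size at most $9^{2L_s}$ and over the at most $(p+1)^{2L_s+6L_t(K+1)}$ configurations. For large $C$, the logarithm of their total number is at most $cN/2$. Since $q-\mathbb Eq$ is a quadratic form, we obtain, uniformly in $\theta$,
\[
\|\bX\theta\|_2^2\ge q(\mu)\ge\phi N\|\mu\|_2^2/8 .
\]
The same net argument gives $\sum_k\|X^{(k)}\mu\|_2^2\le N\|\mu\|_2^2$ for all $2L_s$-sparse $\mu$, and $\|X^{(k)}w\|_2^2\ge\phi n_k\|w\|_2^2/2$ for all $k$ and all $6L_t$-sparse $w$. For large $C$, all these events hold together with probability at least $1-e^{-\ell}$. On them,
\[
\frac\phi2\sum_kn_k\|w^{(k)}\|_2^2\le2\|\bX\theta\|_2^2+2N\|\mu\|_2^2 .
\]
The last two displays bound $\|\theta\|_n^2$ by a multiple of $\|\bX\theta\|_2^2$.

If both models satisfy (\ref{eq:majority}), replace $N/2$ by $(2c_0-1)N$ in the definition of an exceptional row. No row is then exceptional, so $U_0=\emptyset$ and $w^{(0)}=0$, and the lower bound on $n_0$ is not used.\qed

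\end{document}
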